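# Simulated Annealing for Weighted k-SAT: The Order of the Worst-Case Savings for k ≥ 4, and an Acceptance Rule That Does Better

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated annealing treats a satisfiability problem by proposing to flip a uniformly chosen variable, with the number of violated clauses as the energy. We compare it with blind search on satisfiable $k$-CNF formulas having $n$ variables and at most $\Delta n$ clauses, repetitions counted. Here $k$ is fixed and $\Delta$ lies between a large constant and $\exp(n^{1/9})$. A running time $2^{(1-\sigma)n}$ is said to have savings $\sigma$.

For $k\ge4$ we show that the worst-case savings of annealing are $\Theta(\log\log\Delta/\log\Delta)$. Geometric cooling with restarts attains this order. No rule which accepts every non-worsening move exceeds it, even if the rule depends on the formula and on the whole history. For $k=3$ our bounds differ by a factor $\log\log\Delta$. We then give a parameter-free rule which may reject improvements, uses the same proposals and only energy values, and has savings at least $\exp(-O((\log\log\log\Delta)^2))$.

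## 1. Introduction

Simulated annealing [1] minimizes an energy function $U$ on a finite set $\Omega$ by running a nonstationary Markov chain. We take $\Omega=\{0,1\}^n$ and let $U(x)$ be the number of clauses of a given formula which $x$ violates. Write $x^i$ for $x$ with its $i$-th coordinate flipped.

The *annealing chain* starts from a uniform state $x_0$. At step $t$ it draws an index $i$ uniformly and moves from $x=x_{t-1}$ to $x^i$ with probability
$$\exp\big(-[U(x^i)-U(x)]^+/T_t\big),$$
where $T_t$ is the temperature. Otherwise it stays at $x$.

Gelfand and Mitter [2] argued that the proper measure of performance is the probability of having visited a low energy state by a given time. They bounded this probability from below, in terms of constants which remained to be estimated for particular problems. They also observed that blind search converges asymptotically faster than logarithmic annealing, and expressed the hope that annealing is the better method in finite time. We ask by how much it can be guaranteed to be better on an NP-complete problem, and which feature of the algorithm sets the limit.

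The theorems of Hajek [3] and Catoni [4] concern a fixed energy function as time tends to infinity, and do not make this comparison. Sasaki and Hajek [5] proved exponential lower bounds for matching. Chen, Mikulincer, Reichman and Wein [6] proved lower bounds $\exp(n^c)$ for approximating independent sets, valid for adaptive temperatures. The closest work on satisfiability is that of Hirsch [7]. He gave exponential upper and lower bounds for algorithms of the GSAT type, the upper bounds being for a class of linear-size formulas. The algorithms of Schöning [8] and of Paturi, Pudlák and Zane [9] have savings of order $1/k$ and are faster than anything considered here. They work with individual clauses, whereas annealing sees only the energy.

In Section 2 we fix notation. In Section 3 we show that a short geometric schedule, with restarts, has savings of order at least $\log\log\Delta/\log\Delta$ on every satisfiable $k$-CNF formula with at most $\Delta n$ clauses. The same theorem gives approximate minimizers for unsatisfiable formulas.

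In Section 4 we prove a converse for every rule which always accepts moves that do not raise the energy. It matches up to a constant factor when $k\ge4$ and clauses may be repeated, and up to a factor $\log\log\Delta$ when $k=3$. In particular it covers the state-dependent temperatures suggested in [2].

In Section 5 we show that this unconditional acceptance is what sets the limit. If a move is accepted with probability essentially proportional to the improvement it makes, the savings rise from $(\log\Delta)^{-1+o(1)}$ to $(\log\Delta)^{-o(1)}$. All of these comparisons are for fixed $k$ and large $\Delta\le\exp(n^{1/9})$. The proofs in Sections 3, 4 and 5 can be read separately.

## 2. Notation and Preliminaries

A *$k$-CNF formula* is a list of $m$ clauses, each with between $1$ and $k$ literals on distinct variables. Clauses may be repeated, which amounts to allowing positive integer weights. The formula has *density at most $\Delta$* if $m\le\Delta n$. A *solution* is a state with $U=0$. Logarithms are natural, and $c,C$ denote positive absolute constants which may change from line to line.

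Let $b_i(x)$ be the number of clauses satisfied by $x$ and violated by $x^i$. Let $r_i(x)$ be the number violated by $x$ and satisfied by $x^i$. Then
$$U(x^i)-U(x)=b_i(x)-r_i(x),\qquad \sum_i b_i(x)\le m,\qquad \sum_i r_i(x)\le kU(x). \tag{2.1}$$

Borrowing a phrase from [2], we call a process a *probabilistic descent* if it starts from a uniform state, draws independent uniform indices $i$, and accepts the move to $x^i$ whenever $U(x^i)\le U(x)$. Its decisions on the other moves may depend on the formula, the history, the current proposal and independent random bits. It may also spend a step on a *restart* from a fresh uniform state.

Annealing under any schedule, adaptive or not, is a probabilistic descent. So are threshold accepting and each replica in parallel tempering with Metropolis moves.

The *running time* of a process is the least $t$ such that a solution is visited by step $t$ with probability at least $1/2$. If it equals $2^{(1-\sigma)n}$ we call $\sigma$ the *savings*.

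**Example 2.1** Write $\bar v=1-v$. The monomial $x\bar y\bar v$ is the energy of the clause $\neg x\vee y\vee v$. Consider
$$U=y+\bar y\,[\,2x_1(1+\bar x_2)+x_2\,].$$
When $y=0$ and $x_1=1$, every probabilistic descent accepts the wrong move $x_2=0\to1$. This suggests that heavy clauses should be repaired before light ones, which takes time. When $y=1$, both $x_1$ and $x_2$ move freely, so that over a long time repairs are undone. Section 3 balances these two effects and Section 4 exploits them.

## 3. Finite-time Behavior

We begin with a pointwise lower bound on the distribution of the annealing chain under geometric cooling. For $\lambda>1$ and $z\ge0$ let
$$\Psi(z)=\int_{1/\lambda}^1(1-e^{-vz})\,\frac{dv}{v},\qquad \varphi(z)=z\Psi'(z)=e^{-z/\lambda}-e^{-z}.$$
The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi(z)\le\min(z,\log\lambda)$. For $z\ge\lambda$ we have $\Psi(z)\ge(1-e^{-1})\log\lambda$.

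**Proposition 3.1** Let $\gamma=k\lambda/n$, and suppose that $\beta_t=1/T_t$ satisfies $\beta_{t+1}=(1+\gamma)\beta_t$. Put $\Phi_t(x)=\frac1n\sum_i\Psi(\beta_tb_i(x))$. Then for every $k$-CNF formula, every $x$ and every $t\ge0$,
$$\log\big(2^nP\{x_t=x\}\big)\ge\frac1{2\gamma}\Big[\Phi_{t+1}(x)-\frac{\beta_1m}{n}-\frac{kt}{n}\log\lambda-\frac{2k}{n}\beta_{t+1}U(x)\Big]. \tag{3.1}$$

**Proof** Let $h_t(x)=2^nP\{x_t=x\}\exp(\beta_{t+1}U(x)/\lambda)$. The assertion is
$$2\gamma\log h_t(x)\ge\Phi_{t+1}(x)-\frac{\beta_1m}{n}-\frac{kt}n\log\lambda. \tag{3.2}$$
For $t=0$ it holds because $h_0\ge1$ and $\Phi_1\le\beta_1m/n$.

For $t\ge1$ put $z_i=\beta_t(b_i(x)-r_i(x))$. The forward equation reads
$$h_t(x)=e^{k\beta_tU(x)/n}\,\frac1n\sum_i\Big[e^{-z_i^--z_i/\lambda}\,h_{t-1}(x^i)+(1-e^{-z_i^+})\,h_{t-1}(x)\Big].$$
Let $e^{\psi(z_i)}$ be the sum of the two coefficients in the bracket. Then $\psi(z)=(1-1/\lambda)z$ for $z\le0$, and $\psi(z)=\log(1+\varphi(z))\ge\varphi(z)/2$ for $z\ge0$. Since $\psi'\le1$,
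$$\psi(z_i)\ge\tfrac12\varphi(\beta_tb_i)-\beta_tr_i.$$
By (2.1) the exponential prefactor compensates for the terms $\beta_tr_i$. Concavity of the logarithm now gives, for certain $a_j\in[0,1]$,
$$\log h_t(x)\ge\frac1{2n}\sum_i\varphi(\beta_tb_i)+\frac1n\sum_j\big[a_j\log h_{t-1}(x^j)+(1-a_j)\log h_{t-1}(x)\big]. \tag{3.3}$$

Concavity of $\Psi$ gives $\Phi_{t+1}(x)-\Phi_t(x)\le\frac\gamma n\sum_i\varphi(\beta_tb_i)$. Next let $b_{ij}$ be the number of clauses counted by $b_i(x)$ which contain the variable $j$. Then $b_i(x^j)\ge b_i-b_{ij}$ and $\sum_jb_{ij}\le kb_i$. If $b_i>0$, concavity again gives
$$\Psi(\beta_tb_i(x^j))\ge\Psi(\beta_tb_i)-\frac{b_{ij}}{b_i}\log\lambda.$$
Hence
$$\frac1n\sum_j\big[a_j\Phi_t(x^j)+(1-a_j)\Phi_t(x)\big]\ge\Phi_t(x)-\frac kn\log\lambda .$$
These estimates and (3.3) prove (3.2) by induction. ∎

The next theorem bounds the probability of visiting a set of low energy states. For a satisfiable formula this set consists of the solutions.

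**Theorem 3.1** Let $\Delta\ge1$, $0<\epsilon\le1$, $\lambda=256\log(16k\Delta)$ and $n\ge64k\lambda/\epsilon$. Let
$$T_t=16k\Delta\,(1+k\lambda/n)^{1-t},\qquad N=\lfloor n/(16k)\rfloor.$$
For any $k$-CNF formula of density at most $\Delta$, put $S=\{x:U(x)\le(1+\epsilon)\min U\}$. Then
$$P\{x_t\in S\text{ for some }t\le N\}\ge2^{-n}\lambda^{\epsilon n/(128k\lambda)}.$$

**Proof** Let $u=(1+\epsilon)\min U$. We may assume $u\le m$, since otherwise $S=\Omega$. Then $\beta_1u\le n/(16k)$. Let $t$ be the largest integer in $[0,N]$ with $\beta_{t+1}u\le n/(16k)$. Call $i$ *stiff* at $x$ if $\beta_{t+1}b_i(x)\ge\lambda$.

Suppose that some $x\in S$ has at least $n/2$ stiff indices. Since $\log\lambda>6$, the bracket in (3.1) is at least
$$\tfrac12(1-e^{-1})\log\lambda-\tfrac1{16}-\tfrac1{16}\log\lambda-\tfrac18\ge\tfrac15\log\lambda.$$
Thus $P\{x_t=x\}\ge2^{-n}\lambda^{n/(10k\lambda)}$, which suffices.

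Otherwise every $x\in S$ has more than $n/2$ indices which are not stiff. Flipping such an index raises $U$ by at most $32k\lambda u/n$. For $t<N$ this follows from $2\beta_{t+1}u>n/(16k)$. For $t=N$ we have
$$\beta_{N+1}\ge \frac{e^{\lambda/64}}{16k\Delta}=(16k\Delta)^3\ge\lambda,$$
so that $b_i=0$ at every index which is not stiff.

Start at a minimizer and flip $R=\lfloor\epsilon n/(64k\lambda)\rfloor$ distinct indices in succession, none of them stiff when it is flipped. The energy rises by at most $\epsilon u/2\le u-\min U$, so the path stays in $S$. Each endpoint arises at most $R!$ times, and therefore
$$|S|\ge\binom{\lceil n/2\rceil}{R}\ge\lambda^R.$$
Since $R\ge\epsilon n/(128k\lambda)$, the initial state alone gives the bound. ∎

**Remarks on Theorem 3.1** (1) The whole run is shorter than one sweep through the variables, and no mixing estimate is used.

(2) Multiplying the distribution by a Boltzmann factor is the device behind Jarzynski's identity [10]. We use only the fraction $1/\lambda$ of the exponent, and this produces the factor $\log\lambda$. The alternative between a nearly isolated solution and many solutions is familiar from [9].

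## 4. A Converse for All Probabilistic Descents

**Theorem 4.1** Let $C\le\Delta\le\exp(n^{1/9})$. There is a 4-CNF formula on $n$ variables, of density at most $\Delta$ and with exactly one solution, such that for every probabilistic descent and every $t$,
$$P\{\text{the solution is visited by step }t\}\le(t+1)\,2^{-n+Cn\log\log\Delta/\log\Delta}.$$
There is also such a 3-CNF formula, with $(\log\log\Delta)^2$ in place of $\log\log\Delta$.

We first construct the formulas. We then estimate the probability of solving a column, a block, and finally the whole formula.

### The formulas

Let $\kappa\in\{1,2\}$, let $L$ be a large integer, and put
$$K=L^5,\quad M=L^6,\quad H=L^{13},\quad \ell=1+\log L,\quad B=1+M(\kappa+L),\quad G=\lfloor n/B\rfloor.$$
We assume $n\ge BL$. There are $G$ *blocks*. Block $g$ consists of a *gate* $z_g$, *switches* $y_1,\dots,y_{\kappa M}$, and *bits* $x_{al}$ for $1\le a\le M$ and $1\le l\le L$. We omit the index $g$ on switches and bits.

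*Column* $a$ consists of the bits $x_{a1},\dots,x_{aL}$ and the $a$-th group of $\kappa$ consecutive switches. It is *closed* if all its switches are $0$, and *open* otherwise. Let $c_a$ be the product of $\bar y$ over its switches. Let $V_l$ consist of the gate, all switches, and all bits $x_{a'l'}$ with $l'>l$, in the same block. With the conventions $z_{G+1}=y_{\kappa M+1}=0$, put
$$U=\sum_{g=1}^G\Big[z_g\bar z_{g+1}+\bar z_g\sum_{i}y_i\bar y_{i+1}+\sum_{a,l}B^{L-l}\,x_{al}\,c_a\sum_{v\in V_l}\bar v\Big]. \tag{4.1}$$
Each of the fewer than $B$ leftover variables $v$ contributes a term $v$ and plays no further part.

Every monomial is a clause of width at most $\kappa+2$ with exactly one unbarred variable. Each variable is the unbarred one in at most $B^L$ clauses, so the density is at most $B^L$. If $U=0$ then the gates, the switches and the bits vanish in turn. Hence $0$ is the only solution.

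The *level* $J$ of a block is the least $l$ such that $x_{al}=1$ in some closed column, or $L+1$ if there is none. A column is *done* if it is closed and $J=L+1$. A block is *clear* if all its switches and bits vanish.

We call a variable *forced* if it equals $1$, or if it is

- a gate $z_g$, and an adjacent gate is $1$ or block $g$ is not clear;
- a switch $y_i$, and an adjacent switch $y_{i\pm1}$ is $1$, or the gate is $1$, or $J\le L$;
- a bit $x_{al}$, and column $a$ is open or $J<l$.

Changing a forced variable from $0$ to $1$ does not raise $U$. For a gate or a switch, the change adds at most $1$, and each listed condition either cancels this term or removes a term of weight at least $1$. For $x_{al}$ it adds nothing if the column is open and at most $B^{L-l+1}$ otherwise, while $J<l$ removes a term of weight $B^{L-J}$.

In particular, all switches of a column which is not done are forced.

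### Continuous time

We ignore restarts until the end of the proof. Give each variable two independent Poisson processes of rate $1$ on $\mathbb R$, its *up marks* and *down marks*. At times $s\le0$ let each variable be $1$ or $0$ according as its last mark was up or down. The state at time $0$ is then uniform.

At times $s>0$, propose a flip at each up mark of a variable equal to $0$ and at each down mark of a variable equal to $1$, and let the descent decide. This runs the descent at the times of an independent Poisson process of rate $n$.

We shall use only two facts, both valid at all real times. A variable rises only at its up marks and falls only at its down marks. If it is forced just before one of its up marks, then it equals $1$ at that mark.

The columns of a block interact through $J$, and we separate them by fixing a coarse record of $J$. A *window* is an interval $[i/L,(i+1)/L)$ with $i\in\mathbb Z$. A *profile* $\chi$ assigns to every window a value in $\{1,\dots,L+1\}$. It is *correct* on an interval if it equals the maximum of $J$ on every window meeting that interval.

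Given $\chi$, a *$\rho$-passage* of a column is a pair of times $s_0<s_1$ such that $\chi$ is correct on $[s_0,s_1]$ and the column is open on $[s_0,s_0+\rho]$, not done on $[s_0,s_1)$, and closed at $s_1$. Let $q(\rho)=(1+e^{-2\rho})/2$. The following lemma is proved in the Appendix.

**Lemma 4.1** Fix a column, a profile and a time $s_-$.

(i) Let $W$ be a window, $0\le j\le L$ and $\rho\ge0$. There is an event $E(s_-,W,j,\rho)$, determined by the marks of the column's switches and first $j$ bits between $s_-$ and the end of $W$, with probability at most $C(j+1)^Ce^{C\rho}q(\rho)^j$. It occurs whenever there is a $\rho$-passage with $s_0\ge s_-$ and $s_1\in W$ such that the first $j$ bits vanish at $s_1$.

(ii) Let $\kappa=2$, and let $Y$ denote the marks of the column's switches. There is an absolute $p>1$ such that for each integer $t$ there is an event $A(t)$, determined by the column's marks in $[s_-,t+1)$, with $\|P(A(t)\mid Y)\|_p\le C2^{-L}$. It occurs whenever there is an $\ell$-passage with $s_0\ge s_-$ and $s_1\in[t,t+1)$ such that the column is done at $s_1$.

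Call a window *exposed* if at every time in it the gate is $1$ or $J\le L$. All switches are forced during an exposed window. Let $\Lambda=C$ if $\kappa=2$ and $\Lambda=L^C$ if $\kappa=1$.

**Proposition 4.1** For each block $g$ and integer $v$ there is an event $\mathcal B_g(v)$, determined by the marks of the block's switches and bits in $[v-H,v+H)$, with probability at most $(\Lambda2^{-L})^M$. It occurs whenever the block is clear at a time $s_c\in[v,v+1)$ and $[v-H,s_c]$ contains $2K$ exposed windows.

**Proof** Select the last $2K$ exposed windows contained in $[v-H,s_c]$. Let $\chi$ be the maximum of $J$ on each of them, and $L+1$ on all other windows. The level reaches $L+1$ in every window which is not exposed, and also at $s_c$. Hence $\chi$ is correct from the first selected window up to $s_c$.

The selection and the profile have at most $((H+1)L(L+1))^{2K}\le2^M$ possible values. It therefore suffices to treat one fixed value. We take $s_-=v-H$.

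A selected window is *good* for a column if the column's first switch has an up mark in it, and no down mark within time $\ell+1$ after the window begins. This has probability at least $c/L^2$. Among any $K$ windows, at least $cK/(L\ell)$ are far enough apart for these events to be independent. Call the column *unlucky* if the first $K$ or the last $K$ selected windows include no good one. This has probability at most $4^{-L}$.

For any other column $a$, let $s_0(a)$ be the end of its first good window, and let $s_1(a)\le s_c$ be the next time it is done. These times form an $\ell$-passage. By Lemma 4.1(i), summed over $W$, every column thus realizes an event of probability at most $L^C2^{-L}$ determined by its own marks. This settles the case $\kappa=1$.

Now let $\kappa=2$. Call column $a$ *exceptional* if it is unlucky, or if it is open on some $[s',s'+1]$ where $s'$ is a window endpoint in $(s_1(a),s_c]$. Otherwise call it *regular*.

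An exceptional column which is not unlucky makes a $1$-passage from $s'$ to the next time it is done. So two independent events $E(s_-,W,L,\ell)$ and $E(s',W',L,1)$ occur. Summing over $W,s',W'$, we see that an exceptional column realizes an event, determined by its own marks, of probability at most
$$4^{-L}+L^C2^{-L}q(1)^L\le 2^{-L}/(H+1).$$

For regular $a$, the time $s_1(a)$ is not earlier than the end of the $K$-th selected window, since a later good window would otherwise make $a$ exceptional. Hence $s_1(a)\ge s_0(a')$ for all regular $a,a'$. Put $t_a=\lfloor s_1(a)\rfloor$.

Let $a,a'$ be adjacent regular columns with $t_a<t_{a'}$, and let $y,y'$ be their adjacent switches. Then $y'$ is forced throughout $[t_a+1,t_{a'})$. Suppose that for some integer $i$, with $[i,i+3)$ inside this interval,

- $y'$ has an up mark in $[i,i+1)$ and no down mark in $[i,i+2)$;
- $y$ has an up mark in $[i+1,i+2)$ and no down mark in $[i+1,i+3]$.

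Then $y=1$ on $[i+2,i+3]$, contrary to regularity. The probability that no such $i$ exists is at most $Ce^{-c|t_a-t_{a'}|}$. Different adjacent pairs of columns use different switches here, so these events are independent.

Fix the set of exceptional columns, say $e$ in number, and fix the integers $t_a$. Condition on the switch marks of the regular columns and apply Hölder's inequality with Lemma 4.1(ii). The events required of the marks have joint probability at most
$$\Big(\frac{2^{-L}}{H+1}\Big)^{e}(C2^{-L})^{M-e}\prod_{a,\,a+1\text{ regular}}\big(Ce^{-c|t_a-t_{a+1}|}\big)^{1-1/p}.$$
The regular columns form at most $e+1$ runs of consecutive indices. The last product therefore sums over the $t_a$ to at most $(H+1)^{e+1}C^M$. Summing over the exceptional set gives $(C2^{-L})^M$. ∎

**Proof of Theorem 4.1** Put $\Theta=2^M$ and $D=2K/L$. *Cell* $i$ is the interval $[i\Theta,(i+1)\Theta)$. An *opening* of a gate is an interval $[v,v+D)$, $v\in\mathbb Z$, on which the gate is $1$. It consists of $2K$ exposed windows.

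Say that a gate *fires* at an integer $v$ if it has an up mark in $[v,v+1)$ and no down mark in $[v,v+2)$. A site $(g,i)$, with $1\le g\le G$ and $i\ge-2$, is *bad* unless all of the following hold.

(a) $\mathcal B_g(v)$ fails for every integer $v$ in cells $i$ and $i+1$.

(b) For every such $v$, the gate $z_g$ fires at $D$ or more integers in $[v-H/2,v-2]$.

(c) For each gate $z_{g'}$ with $|g'-g|\le1$ there is an integer $v$, with $[v,v+D+2)$ inside cell $i+1$, such that $z_g$ fires at $v$, and $z_{g'}$ has an up mark in $[v+1,v+2)$ and no down mark in $[v+1,v+D+2)$.

Condition (a) fails with probability at most $\pi=2\Theta(\Lambda2^{-L})^M$. Conditions (b) and (c) concern only the marks of gates. By using disjoint time intervals we find that they fail with probability at most
$$2\Theta De^{-cH/D}+3\exp(-c\Theta e^{-D}/D)\le2^{-3LM}\le\pi^3.$$

Suppose that $z_g$ has an opening in cell $i$ and that $(g,i)$ is not bad. We claim that block $g$ is not clear at any time in cell $i+1$. If it were, let $s_c$ be the first clear time at or after the end of the opening, and let $v=\lfloor s_c\rfloor$. If the opening ends at or after $v-H/2$, it supplies $2K$ exposed windows in $[v-H,s_c]$. If it ends earlier, the gate is forced on $[v-H/2,v)$ and (b) supplies them. In both cases $\mathcal B_g(v)$ occurs, contrary to (a).

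It follows that $z_g$ is forced throughout cell $i+1$. By (c), it and its neighbors have openings in that cell. For $i=-2$ this last conclusion needs no previous opening, because all marks take effect at negative times.

Call a site in row $-2$ *live* if it is not bad. Call $(g,i)$ live, for $i\ge-1$, if it is not bad and some $(g',i-1)$ with $|g'-g|\le1$ is live. Other sites are *dead*. We have shown that if the solution is visited during $[0,\tau]$, then some row $i\le\tau$ is entirely dead. We bound the probability that a given row $i$ is the first such row.

A *run* is a maximal interval of dead sites in one row. The *interior* of a run $I$ in a row $j<i$ consists of the sites $(g,j+1)$ such that all sites $(g',j)$ with $|g'-g|\le1$ lie in $I$. It has at most $|I|-1$ sites. If it is nonempty then it lies in one run of row $j+1$, and we call $I$ a *parent* of that run.

Let $\mathcal T$ consist of row $i$ and all its ancestors. Let $Z$ be the set of sites in these runs which are not in the interior of a parent. All sites of $Z$ are bad. Following a fixed $g$ down from row $i$ shows that $Z$ contains a site with each value of $g$. Summing the lengths of the runs gives $|Z|\ge G+|\mathcal T|-1$.

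The set $Z$ together with the endpoints of the runs in $\mathcal T$ has at most $3|Z|$ sites, and it contains $(1,i)$. It is connected if sites at sup-distance at most $3$ are joined. This follows by induction on rows, since each run is a concatenation of sites of $Z$ and interiors of parents, and each end of an interior is within distance $1$ of an endpoint of its parent. By the usual count of connected sets, there are at most $C^b$ possibilities for $Z$ with $|Z|=b$.

Sites with distinct values of $g$, one for each $g$, are all bad with probability at most $(2\pi)^G$. Indeed, their failures of (a) are independent of each other and of the gates, and among any set of failures of (b) or (c) at least a third are independent. Also, sites in one residue class modulo $(3,4)$ are independent. Hence the probability in question is at most
$$\sum_{b\ge G}C^b(2\pi)^{\max(G,\,b/12)}\le(C\pi)^G\le2^{-n}(C\Lambda)^{n/L}.$$
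The last step uses $MG\le n/L$ and $LMG\ge n(1-4/L)$.

The first $t$ proposals occur by time $2t$ with probability at least $1/2$, independently of the discrete process. Without restarts, the probability in the theorem is therefore at most $2(2t+3)2^{-n}(C\Lambda)^{n/L}$.

A restart can be imitated by accepting every proposal for a Binomial$(2n^2,1/2)$ number of steps. This is a lazy random walk, and it ends within total variation distance $ne^{-2n}$ of uniform. So restarts multiply the bound by at most $Cn^2$ and add at most $tne^{-2n}$. Both changes are absorbed in the constant, since $n\ge L^8$.

Finally take the largest $L$ with $B^L\le\Delta$. It is of order $\log\Delta/\log\log\Delta$, and $BL\le(\log\Delta)^9\le n$. The choices $\kappa=2$ and $\kappa=1$ give the two assertions. ∎

**Corollary 4.1** Fix $k\ge4$, and let $C_k\le\Delta\le\exp(n^{1/9})$ with $C_k$ large enough. Over satisfiable $k$-CNF formulas of density at most $\Delta$, the worst-case savings of the best probabilistic descent are
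$$\Theta\Big(\frac{\log\log\Delta}{\log\Delta}\Big),$$
with constants depending only on $k$. This holds even if the descent is chosen separately for each formula. The order is attained by the schedule of Theorem 3.1 with a restart every $N$ steps.

**Proof** Apply Theorem 3.1 with $\epsilon=1$ to the independent runs, and Theorem 4.1 for the converse. ∎

**Remarks on Theorem 4.1** (1) After exchanging true and false, (4.1) is a Horn formula, and unit propagation solves it.

(2) If $\Delta\le\sqrt n$, repetitions can be avoided at the price of one more literal. Take at most $\Delta$ new variables $d_j$. Replace a clause $F$ of weight $w$ by the clauses $F\vee d_j$ and $F\vee\neg d_j$ for $j\le w$. The energy is unchanged and the density at most doubles. In this range Corollary 4.1 therefore holds for formulas with distinct clauses when $k\ge5$.

(3) The weights in (4.1) imitate the LeadingOnes function [11]. The count of dead runs is a contour argument of the kind used in oriented percolation [12].

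## 5. A Modification of the Acceptance Rule

We keep the uniform start and the uniform proposals. As long as $U(x)>0$, we now accept the move from $x$ to $x^i$ with probability
$$\frac12\left[\frac{(U(x)-U(x^i))^+}{U(x)}+\frac1n\right]. \tag{5.1}$$
This rule has no temperature and requires no knowledge of $k$ or $\Delta$. It is not a probabilistic descent, since it usually rejects small improvements. Mixing greedy and random flips is an old heuristic [13].

**Theorem 5.1** For each $k$ there is a constant $C_k$ with the following property. Let $C_k\le\Delta\le\exp(n^{1/9})$. On every satisfiable $k$-CNF formula of density at most $\Delta$, the chain with rule (5.1) visits a solution within $4n^2$ steps with probability at least $2^{-(1-\sigma)n}$, where
$$\sigma=\exp\big(-C_k(\log\log\log\Delta)^2\big).$$

The proof compares the chain with an auxiliary process which only corrects errors. The auxiliary notation of Sections 3 and 4 is no longer in force. Put
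$$\lambda=\log(3k\Delta),\qquad v=\frac1{256k^2\log(3\lambda)},\qquad j=\lceil k\log(1/v)\rceil,\qquad\delta=\frac14\Big(\frac{v}{30k^2}\Big)^{j+1}.$$
Then $\delta\ge\sigma$ if $C_k$ is large. Our hypotheses also ensure that $n$ is large and $v\delta n\ge\sqrt n$.

Fix a solution $x^*$, and identify each state with the set $R$ of variables at which it differs from $x^*$. For a clause $F$, let $P(F)\ne\emptyset$ be the set of variables whose literals in $F$ are true at $x^*$. Call its other variables *guards*. The clause is *pending* if $P(F)\subset R$. A pending clause is *guarded* if one of its guards is in $R$. The violated clauses are exactly those which are pending and not guarded.

The *deletion process* starts from a set $R_0$ containing each variable independently with probability $\delta$. It draws independent uniform occurrences $(F,i)$ of a variable $i$ in a clause $F$. A draw is a *hit* if $F$ is pending. At a hit, $i$ is deleted from $R$ if it belongs to $R$.

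We need to know that guards are seldom present at a hit. This does not follow directly from the sparsity of $R_0$, because earlier deletions create correlations. We use an encoding argument in the spirit of [9] and [14].

**Lemma 5.1** The expected number of deletions in which $i$ is a guard of $F$ is at most $4kv\delta n$.

**Proof** Say that a variable *survives* a hit $(F,i)$ if it belongs to $P(F)\setminus\{i\}$. A hit with a given variable in $P(F)$ deletes that variable with conditional probability at least $1/k$. So the expected number of variables which survive $j$ or more hits is at most $(1-1/k)^j\delta n\le v\delta n$. Likewise, by Chernoff's bound, outside an event of probability $Ce^{-c\delta n}$ we have $|R_0|\le2\delta n$ and there are at most $4k\delta n$ hits.

Let $d=\lceil v\delta n\rceil$, and fix the sequence of draws. Call $R_0$ *compressible* if these two bounds hold, and at least $2kd$ variables are deleted as guards after surviving fewer than $j$ hits.

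Given such an $R_0$, join each of these variables to those others which lie in $P(F)$, where $F$ is the clause which deleted it. The resulting graph has average degree at most $2(k-1)$. Choose an independent set $X$ of size $d$.

Call a hit *visible* if $P(F)\cap X=\emptyset$. Every member of $X$ is deleted at a visible hit. Every invisible hit is therefore survived by a member of $X$, so there are at most $jd$ of them. Mark the variables deleted at invisible hits.

We encode $R_0$ by the set $R_0\setminus X$ and the following instructions:

- withdraw each marked variable just after the last visible hit at which it belongs to $P(F)$, or at the start if there is no such hit;
- output $i$ at each visible hit which deletes a member of $X$.

The decoder runs the deletion process from $R_0\setminus X$ with the same draws, obeying the instructions. By induction its set is always $R\setminus X$ less the withdrawn variables, and its hits are exactly the visible hits. Indeed, no withdrawn variable is needed for a later visible hit, and every marked variable has been withdrawn before its true deletion. Thus the decoder outputs $X$ and recovers $R_0$.

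An instruction names either a position in $R_0\setminus X$, or the serial number of a visible hit together with one of $k+1$ actions. There are at most $10k^2\delta n$ possible instructions, of which at most $(j+1)d$ are used. This gives at most $(30k^2/v)^{(j+1)d}$ sets of instructions.

The initial probability of $R_0$ is at most $(2\delta)^d$ times that of $R_0\setminus X$. Hence the compressible sets have total probability at most
$$\big[2\delta(30k^2/v)^{j+1}\big]^d=2^{-d}.$$
The required expectation is at most $2kd+v\delta n+n(Ce^{-c\delta n}+2^{-d})\le4kv\delta n$. ∎

**Proof of Theorem 5.1** For $i\in R$ let $w_i$ and $w_i'$ be the numbers of pending and of guarded clauses containing $i$. Let $w=\sum_{i\in R}w_i$, so that $U\le w\le km$. The next variable deleted is $i$ with probability $w_i/w$. By (2.1), the next variable flipped under rule (5.1) is $i$ with probability
$$a_i\ge\frac1{k+1}\Big[\frac{(r_i-b_i)^+}{U}+\frac1n\Big]. \tag{5.2}$$

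Stop the deletion process when $U=0$, which happens after at most $|R_0|$ deletions. Let $P_*$ be the probability that rule (5.1) reaches a solution within $n$ accepted moves. Jensen's inequality, applied to the likelihood ratio of the two laws on stopped paths, gives
$$\log(2^nP_*)\ge\delta n\log\frac1\delta-E\sum_{\text{deletions}}\log\frac{w_i}{wa_i}. \tag{5.3}$$

Call a deletion *costly* if $r_i-b_i<w_i/2$. By (5.2), each summand in (5.3) is at most $\log(2k+2)$, with an additional term $\log(nw_i/w)$ if the deletion is costly.

We have $r_i=w_i-w_i'$ and $b_i\le w_i'$, so a costly deletion has $w_i<4w_i'$. If there are $g$ guarded clauses, the next deletion is thus costly with probability at most $4kg/w$. It deletes a variable as a guard with probability at least $g/w$. By Lemma 5.1, the number $b$ of costly deletions satisfies
$$Eb\le16k^2v\delta n=\frac{\delta n}{16\log(3\lambda)}. \tag{5.4}$$

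Each deletion lowers $w$ by at least $w_i$. Hence the values of $w$ at deletions are distinct positive integers, and
$$\sum_{\text{deletions}} \frac{w_i}{w+n}\le\log(1+k\Delta)\le\lambda.$$
It follows that
$$\sum_{\text{costly}}\log\frac{nw_i}w=\sum_{\text{costly}}\Big[\log\frac{nw_i}{w+n}+\log\Big(1+\frac nw\Big)\Big]\le b\log\frac{n\lambda}b+\log\binom{n+b}b\le b\log\frac{2e\lambda n^2}{b^2}.$$
The last expression is concave in $b$ and increasing for $b\le n/2$. By (5.4) its expectation is at most $\delta n(1+\frac18\log(1/\delta))$. Now (5.3) gives
$$\log(2^nP_*)\ge\delta n\Big[\frac78\log\frac1\delta-1-\log(2k+2)\Big]\ge2\delta n.$$

Each proposal is accepted with probability at least $1/(2n)$. Conditionally on any path of at most $n$ accepted moves, the expected number of steps is therefore at most $2n^2$. By Markov's inequality a solution is visited within $4n^2$ steps with probability at least $P_*/2\ge2^{-(1-\delta)n}$. ∎

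**Remarks on Theorem 5.1** (1) Take $\Delta=n$ and fix $k\ge4$. The best probabilistic descent gains a factor $2^{\Theta(n\log\log n/\log n)}$ over $2^n$ in the worst case. Rule (5.1) with restarts gains at least $2^{n/(\log n)^{o(1)}}$.

(2) The term $1/n$ in (5.1) pays for the costly deletions, and these are the only source of the dependence of $\sigma$ on $\Delta$.

## 6. Conclusion

For weighted $k$-SAT with $k\ge4$, uniform single-variable proposals and large density $\Delta\le\exp(n^{1/9})$, we have determined the worst-case savings of simulated annealing up to a constant factor. A fixed geometric schedule with restarts attains the best order. Adaptive temperatures cannot improve that order, and neither can any other policy for uphill moves. A change in the policy for level and downhill moves does improve it.

Two questions remain open. For $k=3$ our bounds on the savings of annealing differ by a factor $\log\log\Delta$. We also have not decided whether rule (5.1) has savings bounded away from zero uniformly in $\Delta$.

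## 7. Appendix

We first make a construction common to both parts of Lemma 4.1. A *plan* consists of a starting time followed by disjoint *periods* $[d_R,u_R),\dots,[d_0,u_0)$, listed in order of time. Put $c_\nu=u_\nu-d_\nu$. The *inner windows* of a period are the windows meeting it, except for the first and the last.

For bit $l$, discard the part of each period which follows its first inner window with $\chi>l$, if there is one. Let $F_l$ consist of the remaining inner windows with $\chi<l$, together with all time between the start and $u_0$ which lies outside the periods. Let $D_l$ be the rest of the undiscarded time in the periods.

Within one period, $D_l$ is covered by the inner windows with $\chi=l$ and at most three other windows. Hence
$$\sum_{l=1}^L|D_l\cap[d_\nu,u_\nu)|\le c_\nu+3. \tag{A.1}$$

A mark of bit $l$ is *relevant* if it is an up mark in $F_l$ or a down mark in $F_l\cup D_l$. Let $O_l$ be the event that the last relevant mark, if there is one, is a down mark. For a fixed plan these events are independent. A last relevant mark in $F_l$ is equally likely to be up or down, so
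$$P(O_l)\le\tfrac12\big(1+e^{-2|F_l|}+g_l\big)\le q(|F_l|)\,e^{g_l},\qquad g_l=\int_{D_l}e^{-2|F_l\cap[s,\infty)|}\,ds. \tag{A.2}$$

A plan *fits* a passage if its periods are the last $R+1$ maximal intervals in $[s_0,s_1]$ on which the column is closed, the final one being extended to the end of the window containing $s_1$. The switches are forced during a passage. A fitting plan is therefore *admissible*, meaning that

- each $d_\nu$ is a down mark of a switch;
- for $\nu\ge1$, $u_\nu$ is the first up mark of a switch after $d_\nu$;
- no switch has an up mark in $[d_0,u_0-1/L)$.

We claim the following.

**(A.3)** *If a plan fits a passage, bit $l$ vanishes at $s_1$, and that bit is forced at each of its up marks between the start and $d_R$, then $O_l$ occurs.*

Suppose that the last relevant mark is an up mark, at time $s\in F_l$. Then $s<s_1$, and the bit is forced there and equals $1$. It first returns to $0$ at a down mark $s'\le s_1$. This mark is not relevant, so it lies in a discarded part, following an inner window with $\chi>l$. That window comes after $s$, since neither it nor the discarded part meets $F_l$. At some time in the window we have $J>l$ while the column is closed, so the bit is $0$. This contradicts the choice of $s'$.

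We sum over admissible plans by the multivariate Mecke formula [15]. It states that the expected sum over tuples of distinct Poisson points equals the integral, against their intensity, of the expectation with those points added. Each $d_\nu$ has intensity $\kappa$, and each $c_\nu$ with $\nu\ge1$ has density $\kappa e^{-\kappa c_\nu}$. The final period contributes the factor $e^{-\kappa(c_0-1/L)^+}$.

**Proof of Lemma 4.1(i)** Let $o_\nu$ be the total length of the gaps between period $\nu$ and period $0$, with $o_0=0$. Given the passage, take the fitting plan which contains period $0$ and all periods with $o_\nu<\rho$. Start it at $d_R-(\rho-o_R)$. This time is at least $s_0$, and the column is open from it until $d_R$. By (A.3), the events $O_1,\dots,O_j$ occur.

Let $E$ be the union of $O_1\cap\dots\cap O_j$ over all admissible plans of this form which start at or after $s_-$ and finish at the end of $W$. Put $\theta=j/(j+1)$. We have $|F_l|\ge\rho$, and a probability is at most its own $\theta$-th power. Thus (A.1) and (A.2) bound the probability of each intersection, given the switch marks, by
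$$2q(\rho)^j\exp\Big(\theta\sum_\nu(c_\nu+3)e^{-2o_\nu}\Big).$$
Integration over $c_0$ gives a factor at most $C(j+1)$. Integration over any other $c_\nu$ gives at most $4e^3/(1-\theta e^{-2o_\nu})$. Integrating over $0<o_1<\dots<o_R<\rho$ and summing over $R$, we obtain
$$P(E)\le C(j+1)\,q(\rho)^j\exp\Big(4e^3\int_0^\rho\frac{do}{1-\theta e^{-2o}}\Big).$$
The integral is at most $\rho+\frac12\log(j+1)$. ∎

**Proof of Lemma 4.1(ii)** Let $\eta=10^{-4}$, and assume $1/L\le\eta$. Given the passage, take the longest fitting sequence of periods whose gaps are all shorter than $3\eta$. Choose $s\in\eta\mathbb Z$ with $d_R\in[s,s+\eta)$. The column is open on $[s-2\eta,d_R)$, and $s-\log L\ge s_0$.

Since the column is first done at $s_1$, the window containing $s_1$ is either the one containing $d_0$ or the first later one with $\chi=L+1$. So $d_0$ determines $u_0\in(t,t+1]$ up to two choices.

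Let $X(s)$ be the sum of $\exp\sum_\nu(c_\nu+3)$ over all admissible sequences of periods with these restrictions on $d_R$, the gaps and $u_0$. It depends only on the switch marks in $[s,t+1)$. Using $t-s\le\sum_\nu c_\nu+3\eta R+\eta$ and $c_0\ge t-d_0$, we get
$$E\sum_sX(s)e^{(t-s)/2}\le C\sum_{R\ge0}\Big(3\eta\int_0^\infty4e^{-2u}e^{3u/2+4}\,du\Big)^R\le C.$$

Also $X(s)\le2e^{t+1-s}(1+e^3)^{N}$, where $N$ is the Poisson number of down marks of the switches in $[s,t+1)$. Hence $EX(s)^2\le Ce^{C(t+1-s)}$. The inequality $EX^p\le(EX)^{2-p}(EX^2)^{p-1}$ now shows that for all $p>1$ close enough to $1$,
$$\sum_s\|X(s)\|_p\le C. \tag{A.4}$$

It remains to account for earlier closed periods. Let $i$ be the largest index such that bit $i$ has an up mark in $[s-\log i,s)$ at which it is not forced. Put $i=0$ if there is none.

If $i\ge1$, such a mark occurs at a time $s'\le s-2\eta$ when the column is closed and $J\ge i$. Thus $(s_0,s')$ is a $(\log i)$-passage, and the first $i-1$ bits vanish at $s'$.

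Let $E_i(s)$ be the event that for some window $W$ meeting $[s-\log i,s-2\eta]$, bit $i$ has an up mark in $W\cap[s_-,\infty)$ and $E(s_-,W,i-1,\log i)$ occurs. Let $E_0(s)$ be the sure event. For $i\ge1$, part (i) gives
$$P(E_i(s))\le(L\log i+2)\,L^{-1}\,Ci^C2^{-i}\le Ci^C2^{-i}.$$
This event involves only the marks of the switches and first $i$ bits before time $s-\eta$.

For bits $l<i$ apply (A.3) with starting time $s-\eta$. For bits $l>i$ apply it with starting time $s-\log l$, as the definition of $i$ permits. Given $Y$, the resulting events $O_l$ are independent of one another and of $E_i(s)$.

Let $A(t)$ be the union of $E_i(s)\cap\bigcap_{l\ne i}O_l$ over $i$, over $s\ge s_-+\log L$, and over the sequences counted in $X(s)$. Since $\prod_{l>i}q(\log l)\le4\cdot2^{i-L}$, (A.1) and (A.2) give
$$P(A(t)\mid Y)\le C2^{-L}\sum_sX(s)\sum_{i=0}^L2^iq(\eta)^iP(E_i(s)\mid Y).$$

The last factor is independent of $X(s)$, and its $p$-norm is at most $P(E_i(s))^{1/p}$. Choose $p>1$ so that (A.4) holds and $2^{1-1/p}q(\eta)<1$. Minkowski's inequality then yields
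$$\|P(A(t)\mid Y)\|_p\le C2^{-L}\sum_{i\ge0}(i+1)^C\big(2^{1-1/p}q(\eta)\big)^i\le C2^{-L}.\qquad∎$$
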